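# Feedback through a few hidden neurons gives linear capacity to associative networks with permanent weight fault

Claude

*Autonomous unpublished manuscript*

**Abstract** Under weight fault, a bidirectional associative memory (BAM) with layers of $n$ and $p=rn\ge n$ neurons recalls only on the order of $n/\log n$ random pattern pairs exactly. This paper determines the capacity when $H$ hidden threshold neurons are added. The encoder may choose all weights but does not know the faults. Every weight, including those of the hidden neurons, is multiplied by an independent sub-Gaussian factor of mean one and variance $\nu>0$. The stimulus is held during recall, and there are no connections inside a visible layer. For permanent faults and $1\le H=o(n)$, the capacity is $(1+o(1))\,n/(2\nu\log(n/H))$. For any fixed $\delta>0$, $\delta n$ hidden neurons give exact recall of linearly many pairs in polynomial time. In contrast, $o(n)$ hidden neurons give no leading-order gain if the faults are redrawn at each step, or if the hidden neurons receive no feedback from the recalled layer. In these two cases, linear capacity under open weight fault requires on the order of $n\log n$ neurons.

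## 1 Introduction

Kosko's BAM [1] stores pairs of bipolar patterns in the weights between two layers of neurons. With the outer product rule, exact recall is possible for on the order of $n/\log n$ pairs, as in the Hopfield model [2]. On perfect hardware the logarithm is due to this rule: the projection rule [3, 4] and optimal perceptron weights [5] store linearly many patterns.

Leung, Sum and Ho [6] asked how much capacity survives multiplicative weight noise and open weight fault. For the outer product rule, their normal approximation gives $n/(2(1+\nu)\log n)$, where $\nu$ is the relative variance of an implemented weight. Related calculations treat higher-order Hebbian networks [7]. Linear capacity is expected under such faults if a small fraction of the recalled bits may be wrong [8]. Memories with noisy neurons have also been studied for libraries that satisfy linear constraints [9]. These results leave open whether a faulty network of $O(n)$ neurons can recall linearly many random pairs exactly.

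The theory of reliable computation suggests that it cannot. Replication costs a logarithmic factor [10], and such a factor is sometimes necessary [11]. The known ways around it use resources that an associative network lacks. Taylor's memory [12] tolerates wrong bits until a reliable decoder reads it. Coding for defective memories [13] uses a reliable encoder and decoder, and benefits from knowing the defects. Wafer-scale integration [14] tests the components and then rewires them.

This paper shows that a network can compensate for its own permanent faults, with no weight change, external test or fault-free component. During recall, hidden neurons observe the output layer and search for a state that removes every error. With a held stimulus, no connections inside a visible layer and $1\le H=o(n)$ hidden neurons, the optimal capacity is

$$
(1+o(1))\,\frac{n}{2\nu\log(n/H)}. \tag{1}
$$

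The upper bound covers every encoding, every wiring of the hidden neurons and every recall time. The construction needs polynomial recall time. It can also be attached to an unchanged outer product BAM, where it tolerates input errors. Finally, the gain requires both permanent faults and feedback.

Section 2 defines the model. Section 3 proves the results. Section 4 evaluates them for particular fault models, and Section 5 concludes.

## 2 Background

### 2.1 The BAM model

Layer $F_X$ has $n$ neurons and layer $F_Y$ has $p=rn$ neurons, where $r\ge1$ is fixed. The library consists of $m$ pairs $(X_h,Y_h)$ whose components $x_{ih},y_{jh}$ are independent uniform signs. Let $X$ and $Y$ be the matrices with these columns.

Two standard encodings have the form $W=YU^T$. In the *outer product rule*, $U$ is a positive multiple of $X$, and backward recall uses $W^T$. In the *projection rule*, $U=X(X^TX)^{-1}$, and backward recall uses the analogous matrix with the layers exchanged.

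### 2.2 Multiplicative weight noise and open weight fault

A nominal weight $w$ is implemented as $Bw$. The factors on different connections are independent copies of a fixed sub-Gaussian variable $B$ with

$$
EB=1,\qquad \operatorname{Var}B=\nu>0 .
$$

They are independent of the library and of the encoder. The two directions of a connection between $F_X$ and $F_Y$ may share their factor, since only one direction acts during a recall.

For multiplicative weight noise, $B=1+b$, where $b$ is sub-Gaussian with mean zero and variance $\sigma^2$. For open weight fault, a weight is set to zero with probability $\epsilon$. A common positive scale does not affect the neurons, so the two faults together are covered by

$$
\nu=\frac{\sigma^2+\epsilon}{1-\epsilon}. \tag{2}
$$

Faults are *permanent* if the factors are drawn once, as in [6]. They are *transient* if the factors are redrawn independently at every time step.

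### 2.3 BAM with hidden neurons

We add $H$ bipolar hidden neurons. They may be connected to all neurons, including themselves, and weights need not be symmetric. Unless stated otherwise, there are no connections inside $F_X$ or inside $F_Y$.

In forward recall, the stimulus is held on $F_X$. All other neurons update synchronously:

$$
s_a(t+1)=\operatorname{sgn}\Big(\sum_b B_{ab}w_{ab}s_b(t)\Big),\qquad \operatorname{sgn}(0)=-1 .
$$

There are no separate fault-free thresholds. The encoder sees the library and may use randomness. It chooses the weights, one initial state for the unheld neurons, and a time $T$.

Pair $h$ is *recalled* if, with stimulus $X_h$, layer $F_Y$ equals $Y_h$ at times $T$ and $T+1$. Let $P_{\rm rec}$ be the probability of this event for a uniformly chosen $h$. Backward recall is defined symmetrically. Capacity refers to the largest $m$ for which $P_{\rm rec}\to1$ is possible in both directions.

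## 3 Analysis of faulty BAM with hidden neurons

### 3.1 Memory capacity

#### (1) Assumptions and notation

Throughout, $n$ is sufficiently large, and $\eta\in(0,1)$ and $\rho\in[0,1/2)$ are fixed. Constants $c,C$ may depend on $\eta,\rho,r$ and the law of $B$, but not on $n$ or $H$. Unmarked norms are Euclidean or operator norms.

We use the Hoeffding and Bernstein inequalities and the following standard facts [15].

* We have $\log Ee^{t(B-1)}\le Ct^2$ for all $t$, and $\log Ee^{t(B-1)}=\nu t^2/2+O(|t|^3)$ for $|t|\le1$.
* For $m\le n$, the singular values of an $n\times m$ matrix of independent signs lie in $\sqrt n\pm C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$.

For a parameter $\lambda$, we treat two settings together. The stimulus is denoted by $\tilde x$.

* **(P)** The projection rule is used, $\tilde x=X_h$, $\rho=0$, and $\alpha=(1-\eta)/(2\nu\lambda)$.
* **(K)** The outer product rule is used with $U=X/((1-2\rho)n)$, and $\alpha=(1-\eta)(1-2\rho)^2/(2(1+\nu)\lambda)$. The stimulus differs from $X_h$ in at most $\rho n$ places. The pair $(X_h,\tilde x)$ is independent of all other randomness.

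The *margin* of output $j$ is $g_j=y_{jh}\sum_iB_{ji}w_{ji}\tilde x_i$.

#### (2) Lemmas for the construction

**Lemma 1** *There is $\lambda_0$ with the following property. In either setting, let $\lambda_0\le\lambda\le\log n$ and $m\le\alpha n$. Condition on $(X,\tilde x)$ outside a set of probability $O(n^{-10})$. Then there are events $D_j$, each of probability at least $1-n^{-10}$, such that the pairs $(g_j,1_{D_j})$ are independent, $|g_j|\le2\log n$ on $D_j$, and*

$$
P(g_j\le1-u,\ D_j)\le e^{-(1+\eta/2)\lambda u^2}\qquad(u\ge0). \tag{3}
$$

*Proof* Let $U_k$ be the columns of $U$ and $w_j$ the rows of $W$. Then $g_j=\langle U_h,\tilde x\rangle+N_j$, where $1\le\langle U_h,\tilde x\rangle\le C$ and

$$
N_j=\sum_{k\ne h}y_{jh}y_{jk}\langle U_k,\tilde x\rangle+y_{jh}\sum_i(B_{ji}-1)w_{ji}\tilde x_i .
$$

Outside an event of probability $Ce^{-c\alpha n}$ determined by $(X,\tilde x)$, every row of $U$ has norm at most $C\sqrt m/n$, and

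$$
\|w_j\|^2\le m\|U\|^2\le\frac{(1+C\sqrt\alpha)\alpha}{(1-2\rho)^2},\qquad
\sum_{k\ne h}\langle U_k,\tilde x\rangle^2\le\frac{(1+\eta/8)\alpha}{(1-2\rho)^2}.
$$

The last sum is zero in (P). In (K), its bound follows from Bernstein's inequality.

Let $D'_j$ be the event $\|w_j\|_\infty\le n^{-1/3}$. By Hoeffding's inequality, it fails with probability $o(n^{-10})$. Integrate first over the faults and then over row $j$ of $Y$. For $|t|\le C\log^2n$ and large $\lambda_0$, this gives

$$
E[e^{tN_j}1_{D'_j}]\le e^{vt^2/2},\qquad v=\frac{(1+\eta/4)(1-\eta)}{2\lambda}.
$$

Since $1/(2v)\ge(1+\eta/2)\lambda$, both tails of $N_j$ on $D'_j$ satisfy the bound in (3) for $u\le\log n$. Take $D_j=D'_j\cap\{|N_j|\le\log n\}$. ∎

The next lemma shows that a few random connections can supply any correction of small Euclidean norm, with an error that is small in every coordinate. The staged argument draws on Kim and Roche [16] and on the truncation method of Lyubarskii and Vershynin [17]. The error has the form of Spencer's discrepancy bound [18].

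**Lemma 2** *Let $a_1,\dots,a_\ell\in\mathbb R^L$ be independent and identically distributed, with mean zero and identity covariance. Suppose that $\langle a_i,v\rangle$ has sub-Gaussian norm at most $K$ for all unit $v$. There are $c,C$, depending only on $K$, such that the following holds when $C\log(eL)\le\ell\le L$. With probability at least $1-e^{-c\ell}$, every $d$ with $\|d\|\le c\ell$ admits $z\in\{0,1\}^\ell$ with*

$$
\Big\|d-\sum_i z_ia_i\Big\|_\infty\le C\sqrt{\ell\log(eL/\ell)} .
$$

*Proof* We choose a small constant $\beta$ and then a smaller constant $c_1$. Put $k_*=(2/c_1)\log(eL)$. For $k_*\le k\le\ell$, put

$$
s=\lfloor c_1k/\log(eL/k)\rfloor\ge1 .
$$

As $c_1\to0$, the ratio $s\log(100L/s)/k$ tends to zero uniformly.

Let $\|v\|_{(s)}$ be the Euclidean norm of the $s$ coordinates of $v$ that are largest in absolute value. All other coordinates are at most $\|v\|_{(s)}/\sqrt s$ in absolute value. Call a batch of $k$ vectors *useful* if every $s$-sparse $d$ with $\|d\|\le\beta k$ admits $z\in\{0,1\}^k$ with

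$$
\Big\|d-\sum z_ia_i\Big\|_{(s)}\le\beta k/2 .
$$

Fix one such $d$ and put $V_i=\langle a_i,d\rangle/k$. Independently for each $i$, take $z_i=1$ with probability $1/2+V_i$ clipped to $[0,1]$. Without clipping, $Ez_ia_i$ would equal $d/k$. Clipping changes the probability by at most $V_i^2/2$. By Cauchy–Schwarz,

$$
\|Ez_ia_i-d/k\|\le C\beta^2\le\beta/8 .
$$

For a unit vector $v$, Hoeffding's inequality gives

$$
P\Big(\Big\langle v,\sum(z_ia_i-Ez_ia_i)\Big\rangle>\beta k/8\Big)\le e^{-c_2k},
$$

where $c_2$ does not depend on $c_1$.

On each support of size $s$, take a $1/2$-net of the unit vectors $v$ and a $\beta k/8$-net of the vectors $d$. Each of the two resulting families has at most $(100L/s)^s$ members. The bias, the fluctuation and the approximation of $d$ contribute at most $\beta k/8$, $\beta k/4$ and $\beta k/8$ to the $\|\cdot\|_{(s)}$ error. For small $c_1$, a union bound shows that a batch is useful with probability at least $1-e^{-2c_3k}$, where $c_3=c_2/4$.

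Let $k_0$ be the largest power of two not exceeding $\ell/8$, and put $k_i=2^{-i}k_0$ as long as $k_i\ge k_*$. Extend the vectors to an infinite independent sequence. Read consecutive batches of size $k_0$ until one is useful, then batches of size $k_1$ until one is useful, and so on.

The number $Z_i$ of vectors in rejected batches at level $i$ satisfies

$$
Ee^{c_3Z_i}\le\sum_{t\ge0}e^{-c_3k_it}\le2\le e^{c_3k_i}.
$$

The levels are independent, so the total number $Z$ of vectors read satisfies $Ee^{c_3Z}\le e^{4c_3k_0}\le e^{c_3\ell/2}$. Hence $Z\le\ell$ with probability at least $1-e^{-c_3\ell/2}$.

On this event, start with any $d$ of norm at most $\beta k_0$. At a level of size $k$, keep the $s$ largest coordinates of the residual, apply the useful batch, and again keep the $s$ largest coordinates. The bound on the residual norm halves. The discarded parts have total maximum norm at most $2\beta k/\sqrt s$. Discard the last residual as well, and put $z_i=0$ outside the useful batches. The total error is at most

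$$
C\sum_i\sqrt{k_i\log(eL/k_i)}+\beta k_*\le C\sqrt{\ell\log(eL/\ell)} .\qquad∎
$$

**Lemma 3** *Let the faults be permanent. There are an absolute constant $A$ and a constant $\delta>0$ with the following property. In either setting, let*

$$
\log^An\le H\le\delta n,\qquad \lambda=\log(n/H),\qquad m\le\alpha n .
$$

*At most $H/2$ hidden neurons can be added, without changing $W$, so that for each $h$, with probability at least $1-n^{-3}$, layer $F_Y$ equals $Y_h$ at all times after $n^C$. The added neurons send connections only to each other and to $F_Y$.*

*Proof* The network divides $F_Y$ into blocks. For each block, it tries settings of a few memory cells until the output matches a stored fingerprint.

Choose $\kappa\in(0,1)$ with $(1+\eta/2)(1-\kappa)^2\ge1+\eta/4$. We will then choose, in order, a small $c_4$, large $C_1$ and $C_2$, and a small $\delta$. Put

$$
q=e^{-(1+\eta/4)\lambda},\quad \ell=\lceil C_1\log n\rceil,\quad R=\lceil C_2\log n\rceil,\quad \omega=\frac{c_4}{\sqrt{\ell\lambda}} .
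$$

Let $L_0=\min\{p,\lceil q^{-1}\log n\rceil\}$. Divide $F_Y$ into blocks with sizes $L\in[L_0,2L_0)$. For small $\delta$,

$$
L\ge\max(\ell,R),\qquad Lq\le3\log n,\qquad \log(eL/\ell)\le2\lambda .
$$

*Step 1: cells and check neurons.* Each block receives $\ell$ *cells*. A cell is a neuron $z$ with connections of weight one from itself and from two private driver neurons $u,v$. Its field is $B_0z+B_1u+B_2v$. Call the cell *good* if

$$
|B_1-B_2|<B_0<B_1+B_2 .
$$

This has a probability $q_0>0$, because all three factors may lie near one positive point of the support of $B$.

A good cell keeps its state when $(u,v)=(1,-1)$, which is the idle command. It is set by $(1,1)$ and reset by $(-1,-1)$. Any idle cell, good or not, has period one or two after one step. Each cell is connected to every output of its block with weight $\pm\omega$. The encoder draws these signs independently and uniformly.

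The encoder also draws independent uniform elements $a,b$ of $\mathrm{GF}(2^R)$. Identifying signs with bits, define the fingerprint of a block word by the standard polynomial hash

$$
\varphi(y)=b\sum_{j=0}^{L-1}y_ja^j .
$$

Each block receives $R$ *check neurons*. For every library pair, their target is the fingerprint of the corresponding block of $Y_h$. They are connected from $F_X$ by the same encoding rule as the outputs.

*Step 2: a small reliable controller.* We use von Neumann's bundles [10]. A *line* consists of $Q=\lceil\log^{12}n\rceil$ neurons in a common state. A connection of weight $w$ from a line to a neuron consists of $Q$ connections of weight $w/Q$. With probability $1-e^{-c\log^2n}$, every such connection has effective weight $w(1\pm\log^{-5}n)$, and every individual factor satisfies $|B|\le\log n$. We work on this event.

A line that starts at $+1$ and excites itself stays constant. It supplies thresholds. A single neuron can now compute an AND, OR or odd majority of $O(\log n)$ lines or their negations without error. Indeed, these functions have realizations with total absolute weight $O(\log n)$ and fields of absolute value at least one. Taking $Q$ copies of the neuron gives a new line.

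We can therefore implement any clocked Boolean circuit of polylogarithmic size by polylogarithmically many neurons. A ring of lines supplies the clock. We make its period odd and longer than all signal delays, so that inputs can be sampled at either parity of time.

The controller will run an algorithm using $O(\log n)$ bits of memory, including $a$ and $b$. It has block-address lines, $\ell$ set lines and $\ell$ reset lines. Each driver is one neuron computing an AND, or its negation, of these lines. Thus the controller can command any chosen cells while all other cells remain idle.

*Step 3: reading one neuron.* Give all outputs and check neurons distinct binary addresses of length $O(\log n)$, and leave one address unused. For each position $i$ and bit $e$, provide a line that inhibits the neurons whose $i$th address bit differs from $e$. Its nominal contribution is $-\log^3n$ when on and zero when off. This uses a connection from the constant line.

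When all these lines are off, their total contribution to a neuron is a fixed offset $o(1)$. Call the value that a neuron would take with all these lines off its *free value*.

Selecting an address means turning on the lines that agree with it. All inhibiting lines connected to the selected neuron remain off, so that neuron takes exactly its free value. Every other addressed neuron is forced to $-1$. Here we use $|g_j|\le2\log n$, given by Lemma 1, and the bound $\log^2n$ on the input from the cells. Step 5 shows that Lemma 1 also applies to the check neurons.

Connect every addressed neuron with weight one to each of $\lceil C\log n\rceil$ *readers*. Since $P(B\ge1)>0$, with probability $1-O(n^{-6})$ every addressed neuron has a factor $B\ge1$ to some reader.

The field of a reader contains an unknown baseline of size $O(n\log n)$. To cancel it, we use a ladder of radix less than two, as in robust analog-to-digital conversion [19]. Connect $O(\log n)$ controller lines to each reader, with weights $\frac12(3/2)^k$ for $k=0,1,\dots$, until the sum exceeds $n^2$.

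The effective weights satisfy $0<b_0<1$ and $0<b_{k+1}\le2b_k$. By induction, $b_{k+1}\le b_0+\sum_{i\le k}b_i$, so consecutive signed sums $\sum\pm b_k$ differ by at most $2b_0<2$. Hence some ladder setting puts the reader's field in $(-2,0]$ when all addressed neurons equal $-1$.

To read a neuron, the controller tries every reader and every ladder setting. It compares the reader's state under the desired address with its state under the unused address. A difference occurs in some comparison if and only if the free value is $+1$. If the free value has period two, the controller reads each parity separately.

It remains to pass a reader's state to the controller. Since

$$
\int_0^\infty\big(P(B>\theta)-P(B<-\theta)\big)\,d\theta=1,
$$

there is $\theta>0$ such that $\pm\theta$ are not atoms of $B$ and $\pi_+=P(B>\theta)$ exceeds $\pi_-=P(B<-\theta)$. Connect the reader with weight one to $Q$ relay neurons of threshold $\theta$, initially at $-1$. When the reader is $\pm1$, the average relay state becomes $2\pi_\pm-1+o(1)$.

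Now take $Q$ neurons that average the relays and have threshold $\pi_++\pi_--1$. They form a line that copies the reader. The relays take at most three configurations, including the initial one, so Hoeffding's inequality justifies these statements at all times with probability $1-O(n^{-10})$.

*Step 4: the search.* The controller treats the blocks in turn, on a fixed schedule. For each subset $S$ of a block's cells, it tries consecutively all settings of the cells in $S$, leaving the other cells idle. There are $3^\ell$ trials.

After each command, it returns the drivers to idle and waits. It then reads the check neurons, and reads the block's free values at both parities. Their fingerprints are computed by Horner's rule.

A trial is accepted if both fingerprints agree with the check reading in at least $3R/4$ places. After acceptance, that block receives no further commands. At the end of the schedule, all inhibiting lines are turned off permanently. The procedure uses $O(\log n)$ bits and $n^C$ time steps.

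For the analysis, fix a block and consider the full run in which no trial is accepted. The cell states in this run depend only on the cells' internal factors. The actual run agrees with it until acceptance.

*Step 5: the test is correct.* Except with probability $C2^{-R/2}$, we have $b\ne0$ and $a$ lies in no proper subfield. Then $\varphi$ is onto, so the check targets of the block form an array of independent uniform signs. Lemma 1 applies to them.

Conditionally on the key $(a,b)$ and on $(X,\tilde x)$, the events that a check margin is at most $\kappa$ are independent, with probability at most $q+n^{-10}$ each. For small $\delta$, the probability that more than $R/8$ of them occur is at most

$$
2^R(q+n^{-10})^{R/8}\le2^{-R}.
$$

Outside this event, a trial that is correct at both parities is accepted. Acceptance of a wrong word requires its fingerprint to be within distance $3R/8$ of the correct fingerprint.

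The at most $2\cdot3^\ell$ candidate words in the full run are independent of the key. For a fixed wrong word, the difference polynomial vanishes at $a$ with probability at most $L2^{-R}$. Otherwise the fingerprint difference is uniform, and it has weight at most $3R/8$ with probability at most $e^{-R/32}$. For large $C_2$, all errors in this step have total probability $O(n^{-6})$.

*Step 6: some trial is correct.* Consider the trials in which $S$ is exactly the set of good cells. During these trials, the other cells take one fixed configuration at each parity. Let $o_j^{(0)},o_j^{(1)}$ be the resulting inputs to output $j$ from all cells when every good cell equals $-1$.

Given the internal factors, these inputs are independent over $j$ and sub-Gaussian, with variance parameter $C\omega^2\ell=Cc_4^2/\lambda$. Define

$$
d_j=(\kappa-g_j)_++\sum_{e=0}^1\big(|o_j^{(e)}|-\kappa/4\big)_+ .
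$$

Restrict the first term to $D_j$. By (3), and for small $c_4$, each of the three terms has a tail bound

$$
P(\text{term}>x)\le qe^{-\lambda x^2}\qquad(x\ge0).
$$

Thus $E\exp(\lambda\,\text{term}^2/2)\le1+q$. Independence over $j$, the bound $Lq\le3\log n$ and Markov's inequality give

$$
\|d\|\le3\sqrt{18\log n/\lambda}
$$

with probability $1-O(n^{-6})$.

Switching a good cell $i$ to $+1$ adds $2\omega\sqrt{q_0(1+\nu)}\,a_i$ to the output fields. This defines $a_i$ for a good cell; put $a_i=0$ for any other cell. Unconditionally, these vectors are independent, identically distributed, centered, isotropic and uniformly sub-Gaussian.

Apply Lemma 2 to the vector

$$
\frac{(y_{jh}d_j)_j}{2\omega\sqrt{q_0(1+\nu)}} .
$$

Its norm is at most $C\sqrt{\ell\log n}/c_4\le c\ell$ for large $C_1$. It may depend on the $a_i$, because Lemma 2 holds for all targets simultaneously. With probability $1-O(n^{-6})$, some setting of the good cells therefore adds $y_{jh}d_j$ to every field, up to an error

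$$
C\omega\sqrt{2\ell\lambda}\le Cc_4\le\kappa/4 .
$$

At both parities, every total margin is then at least $\kappa-\kappa/4-\kappa/4-o(1)>0$.

A union bound over the blocks gives failure probability at most $n^{-3}$. The number of added neurons is at most

$$
(3\ell+R)\,p/L_0+\log^{O(1)}n\le CHe^{-\eta\lambda/4}+\log^{O(1)}n .
$$

This is at most $H/2$ for small $\delta$ and large $A$. ∎

#### (3) Lemmas for the upper bound

Fix a library and the nominal weights. Call a network state *$h$-consistent* if its visible part is $(X_h,Y_h)$. For such a state $s$, let $f_j(s)$ be the probability, over fresh faults, that output $j$ is wrong after one update. Put

$$
\pi(s)=\prod_j(1-f_j(s)).
$$

We say that a network has *no feedback* if it has no connection from $F_Y$ to a hidden neuron. Its hidden neurons may still be recurrently connected.

**Lemma 4** *Suppose that pair $h$ is recalled with probability at least $1/2$ over the faults. Then some $h$-consistent state has $\pi(s)\ge2^{-H-1}$. If the faults are transient, or there is no feedback, some such state has $\pi(s)\ge1/2$. Connections inside $F_Y$ are allowed here.*

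*Proof* Recall implies that the state at time $T$ is $h$-consistent and that its update gives $Y_h$. There are $2^H$ consistent states, so a union bound proves the first statement.

In each of the other two cases, the hidden state at time $T$ is independent of the factors used in that update of $F_Y$. Conditioning on the hidden state bounds the recall probability by $\max_s\pi(s)$. ∎

**Lemma 5** *There is $c_0>0$, depending only on $B$, with the following property. Fix $\xi\in(0,1)$ and let $\lambda$ be sufficiently large. Given $w\ne0$, obtain $w'$ by deleting its $\lceil\lambda^4\rceil$ entries of largest absolute value, and put*

$$
K(w)=\max\{c_0\|w\|,\ (1-\xi)\sqrt{2\nu\lambda}\,\|w'\|\}.
$$

*Then, for all signs $\tau_i$,*

$$
P\Big(\sum_iw_i\tau_i(B_i-1)<-K(w)\Big)\ge e^{-\lambda}.
$$

*Proof* The sum $S$ has mean zero, variance $\nu\|w\|^2$ and fourth moment at most $C\|w\|^4$. Hölder's inequality gives $ES_-=E|S|/2\ge c\|w\|$. By the Paley–Zygmund inequality,

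$$
P(S<-c_0\|w\|)\ge c_0 \tag{4}
$$

for some $c_0>0$. This settles the case $K(w)=c_0\|w\|$.

Otherwise, $\|w'\|_\infty\le\|w\|/\lambda^2\le C\lambda^{-3/2}\|w'\|$. Let $S'$ be the part of $S$ belonging to $w'$, and put $V=-S'/(\sqrt\nu\|w'\|)$. Then

$$
\log Ee^{\theta V}=\theta^2/2+O(1)\qquad(0\le\theta\le3\sqrt\lambda).
$$

We use Cramér's tilting argument. Put $x=(1-\xi)\sqrt{2\lambda}$ and $\theta=x+a$, where $a$ is a large constant. The contributions to $Ee^{\theta V}$ from $V\le x$ and $V>x+2a$ are bounded by $e^{ax}Ee^{xV}$ and $e^{-a(x+2a)}Ee^{(\theta+a)V}$, respectively. Both equal $e^{\theta^2/2-a^2/2+O(1)}$. The interval between therefore carries at least half of $Ee^{\theta V}$, and

$$
P(V>x)\ge c\,e^{\theta^2/2-\theta(x+2a)}\ge e^{-(1-\xi)^2\lambda-C\sqrt\lambda}.
$$

By (4), the independent sum $S-S'$ is negative with probability at least $c_0$. The product of these bounds exceeds $e^{-\lambda}$ for large $\lambda$. ∎

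The next proof uses the spectral bound on average margins associated with Forster's theorem [20]. The largest weights of each output need a separate estimate.

**Lemma 6** *There is $\gamma>0$ such that, for $\sqrt n\le m\le\gamma n$, the library has the following property with probability tending to one. Consider any network with $H\le\gamma n$, and let $1\le J\le\gamma n$. If at least $(1-\gamma)m$ pairs have a consistent state with $\pi(s)\ge e^{-J}$, then*

$$
m\le(1+\eta)\frac{F}{2\nu\log(n/J)},\qquad F=n+H .
$$

*If connections between distinct neurons of $F_Y$ are allowed, the same holds with $F=n+p+H$.*

*Proof* With probability tending to one, the following statements hold.

* $\|Y\|\le\sqrt p+C\sqrt m$.
* Every row of $Y$ has at least $0.4m$ positive entries.
* Any two distinct rows of the stacked matrix of $X$ and $Y$ have inner product $O(\sqrt{m\log n})$.

By the third statement, any $t=\lfloor m^{1/3}\rfloor$ of these rows have a Gram matrix of norm at most $2m$.

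Let $G$ be the set of pairs in the hypothesis, with states $s_h=(s_{ih})_i$. No output has zero weight vector, since it would fail on at least $0.4m$ pairs. Put $\xi=\eta/20$, $\lambda=(1-\xi)\log(n/J)$ and $k=\lceil\lambda^4\rceil$. Let $w_j$ denote all nominal weights into output $j$. Define

$$
K_j=K(w_j),\qquad \mu_{jh}=y_{jh}\langle w_j,s_h\rangle,\qquad
M=\frac1{mp}\sum_{h\in G}\sum_j\frac{\mu_{jh}}{K_j}.
$$

*Lower bound on $M$.* Fix $h\in G$. We have $\sum_jf_j(s_h)\le J$. By Lemma 5, at most $Je^\lambda\le\gamma^\xi n$ outputs have $\mu_{jh}\le K_j$.

The sub-Gaussian tail bound also gives $1-f_j(s_h)\le\exp(-c(\mu_{jh})_-^2/\|w_j\|^2)$. Hence

$$
\sum_j(\mu_{jh})_-^2/\|w_j\|^2\le CJ,\qquad \sum_j(\mu_{jh})_-/K_j\le C\sqrt{pJ}.
$$

It follows that

$$
M\ge(1-\gamma)(1-\gamma^\xi-C\sqrt\gamma). \tag{5}
$$

*Upper bound on $M$.* For the $F$ possible source neurons $i$, put

$$
c_{ji}=\frac1m\sum_{h\in G}y_{jh}s_{ih},\qquad c_j=(c_{ji})_i .
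$$

Then $M=p^{-1}\sum_j\langle w_j,c_j\rangle/K_j$, and

$$
\frac1p\sum_j\|c_j\|^2\le\frac{\|Y\|^2F}{pm}\le(1+C\sqrt\gamma)\frac Fm. \tag{6}
$$

Let $I_j$ index the nonzero weights among the $k$ largest weights of output $j$. It does not contain $j$.

For a visible source in $I_j$, write the sum over $G$ as the sum over all pairs minus the sum over $G^c$. The inner-product and Gram bounds give

$$
\Big(\sum_{i\in I_j\text{ visible}}c_{ji}^2\Big)^{1/2}\le C\sqrt{k\log n/m}+\sqrt{2\gamma}.
$$

For a hidden source $i$, the Gram bound shows that the $t$ largest values of $c_{ji}^2$, as $j$ varies, sum to at most $2$. Every other value is therefore at most $2/t$. Thus

$$
\frac1p\sum_j\sum_{i\in I_j\text{ hidden}}c_{ji}^2\le\frac{2H}p+\frac{2k}t\le2\gamma+o(1).
$$

Use $K_j\ge c_0\|w_j\|$ on $I_j$. On its complement, use (6) and the second term in the definition of $K_j$. Cauchy–Schwarz gives

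$$
M\le\frac{1+C\sqrt\gamma}{1-\xi}\sqrt{\frac F{2\nu\lambda m}}+C\sqrt\gamma+o(1). \tag{7}
$$

For small $\gamma$, (5) and (7) imply $F/m\ge(1-\xi)^4\,2\nu\log(n/J)$. This proves the lemma. ∎

#### (4) Memory capacity

**Theorem 1** *In the model of Section 2, let the faults be permanent and fix $\eta\in(0,1)$. There are $\delta,\gamma'>0$ such that the following hold for $1\le H\le\delta n$ as $n\to\infty$.*

*(a) If*

$$
m\le(1-\eta)\frac n{2\nu\log(n/H)},
$$

*some network with at most $H$ hidden neurons has $P_{\rm rec}\to1$ in both directions. If also $H\ge\log^An$, then with probability $1-O(n^{-2})$ it recalls all pairs in both directions, and the recalled layer stays correct from time $n^C$ onward.*

*(b) If*

$$
m\ge(1+\eta)\frac n{2\nu\log(n/H)},
$$

*every network with at most $H$ hidden neurons has forward recall probability at most $1-\gamma'$. If connections between distinct neurons of a visible layer are allowed, this remains true with $n+p$ in the numerator.*

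*Proof* (a) For $H\ge\log^An$, apply Lemma 3 in setting (P). Apply the same construction with the layers exchanged and the same $\lambda$. In the backward direction the load $m/p$ is no larger, and there are no more outputs to repair. Each construction has no effect on the opposite recall, because it sends connections only to itself and to the held layer. A union bound over the pairs proves the claim.

For smaller $H$, we have $\log(n/H)=(1-o(1))\log n$. Use no hidden neurons and apply Lemma 1 with $\lambda=\log n$ and $\eta/2$ in place of $\eta$. Taking $u=1$ in (3) and summing over the outputs gives failure probability $o(1)$.

(b) By averaging, we may restrict attention to a fixed set of pairs whose size is the stated bound rounded up, without decreasing the average recall probability. The other pairs become part of the encoder's randomness. For small $\delta$, we then have $\sqrt n\le m\le\gamma n$, where $\gamma$ comes from Lemma 6 with $\eta/2$.

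Suppose that $P_{\rm rec}>1-\gamma/4$. By Markov's inequality, with probability at least $1/2$ over the library and encoder, at least $(1-\gamma)m$ pairs have recall probability at least $1/2$. Lemmas 4 and 6, with $J=H+1$, yield

$$
m\le(1+\eta/2)\frac{n+H}{2\nu\log(n/(H+1))}.
$$

For small $\delta$, this is a contradiction. The last assertion follows from the other choice of $F$. ∎

For $H=o(n)$, Theorem 1 gives (1). For $H=\lfloor\delta n\rfloor$ with any sufficiently small fixed $\delta$, it gives a capacity linear in $n$.

### 3.2 Error correction

The repair construction can be added to Kosko's original encoding.

**Theorem 2** *Let the faults be permanent, and fix $\eta\in(0,1)$ and $\rho\in[0,1/2)$. There is $\delta>0$ such that the following holds for $\log^An\le H\le\delta n$ and*

$$
m\le(1-\eta)\frac{(1-2\rho)^2\,n}{2(1+\nu)\log(n/H)} .
$$

*At most $H$ hidden neurons can be attached to the outer product BAM with this property. Hold on either layer a library pattern with at most a fraction $\rho$ of wrong bits, where the errors are chosen independently of all other patterns, the encoder's randomness and the faults. With probability at least $1-n^{-3}$, the other layer equals the associated pattern at all times after $n^C$.*

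*Proof* Apply Lemma 3 in setting (K) to both directions, as in Theorem 1. The two normalizations of the outer product matrix differ by a positive constant. Multiplying all weights into a neuron by such a constant changes nothing, so one matrix $W$ serves both directions. ∎

### 3.3 Transient faults and networks without feedback

**Theorem 3** *Suppose that the faults are transient, or that the network has no feedback. Consider forward recall.*

*(a) For every $\eta\in(0,1)$ there is $\delta>0$ such that, for all $0\le H\le\delta n$, the capacity lies between $(1-\eta)n/(2\nu\log n)$ and $(1+\eta)n/(2\nu\log n)$.*

*(b) Suppose also that $P(B=0)>0$. Allow any $H$ and arbitrary connections, including self-connections in $F_Y$. If $P_{\rm rec}\ge0.9$, the total number $N=n+p+H$ of neurons satisfies*

$$
N\ge c\min(m,p)\log p .
$$

*Proof* (a) The lower bound follows from Lemma 1 without hidden neurons, applied at each of the two required time steps. For the upper bound, repeat the proof of Theorem 1(b) with $J=1$, as Lemma 4 now permits.

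(b) We may assume that $m\le p$, by restricting to a set of pairs. We may also assume that $m\ge p/\log p$ and $N\le p\log p$, since otherwise the claim is immediate.

By Markov's inequality and Lemma 4, we can fix a library and a network with the following properties. We have $\|Y\|\le C\sqrt p$, and every row of $Y$ has at least $0.4m$ positive entries. Moreover, a set $G$ of at least $0.7m$ pairs has consistent states $s_h$ with $\pi(s_h)\ge1/2$.

Call $(j,h)$ *weak* if $f_j(s_h)\ge p^{-1/4}$. Each $h\in G$ has at most $p^{1/4}$ weak outputs. Put $\lambda=\lfloor c_5\log p\rfloor$ for a small constant $c_5$.

If an output has at most $\lambda$ nonzero weights, they are all open with probability at least $p^{-1/4}$. It is therefore weak for at least $0.1m$ pairs of $G$. There are at most $10p^{1/4}$ such outputs. Put $u_j=0$ for them.

For any other output $j$, choose $t>0$ so that $v_i=\min(t|w_{ji}|,1)$ satisfies $\sum_iv_i^2=\lambda$. Put

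$$
u_{ji}=\operatorname{sgn}(w_{ji})(v_i-v_i^2/2),\qquad \tau_i=\operatorname{sgn}(w_{ji})\,y_{jh}s_{ih}.
$$

Change the fault law independently on each connection. If $\tau_i=1$, replace $B_i$ by zero with probability $v_i$. If $\tau_i=-1$ and $v_i=1$, condition on $B_i\ge1$.

The likelihood ratios of these two changes have second moments at most $1+v_i^2/P(B=0)$ and $1/P(B\ge1)$, respectively. The full likelihood ratio thus has second moment at most $e^{C\lambda}$.

Under the new law, $t$ times the faulty margin is at most $\sum_iv_i\tau_iB_i$. This sum has variance at most $C\lambda$ and mean at most

$$
\sum_{\tau_i=1}v_i(1-v_i)-\sum_{\tau_i=-1}v_i=y_{jh}\langle u_j,s_h\rangle-\lambda/2 .
$$

If $y_{jh}\langle u_j,s_h\rangle\le\lambda/4$, Chebyshev's inequality shows that the margin is negative with probability at least $1/2$ under the new law. By Cauchy–Schwarz, $f_j(s_h)\ge e^{-C\lambda}/4\ge p^{-1/4}$, so $(j,h)$ is weak.

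Always $\|u_j\|\le\sqrt\lambda$ and $|\langle u_j,s_h\rangle|\le\sqrt{\lambda N}$. Consequently,

$$
\frac{mp\lambda}8\le\sum_{h\in G}\sum_jy_{jh}\langle u_j,s_h\rangle\le\|Y\|\sqrt{p\lambda}\sqrt{mN}.
$$

This gives $N\ge cm\lambda$. ∎

The order in (b) is attained for $m=\lfloor cn\rfloor$ with a small constant $c$. Use $C\log n$ hidden copies of $F_Y$, each driven by the projection rule. For a typical library, Chebyshev's inequality shows that each copied bit is correct with probability at least $3/4$, independently of the others. Let each output add its copies. Hoeffding's inequality and a union bound then give exact recall with probability tending to one.

### 3.4 Summary

The table collects the results for forward recall with a held stimulus. The last column assumes open weight fault and a sufficiently small fixed load $m/n>0$.

| Setting | Capacity for $1\le H=o(n)$, to leading order | Hidden neurons needed at linear load |
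|---|---|---|
| Permanent faults, feedback allowed | $n/(2\nu\log(n/H))$ | $\delta n$, where $\delta\to0$ as $m/n\to0$ |
| Permanent faults, no feedback | $n/(2\nu\log n)$ | $\Theta(n\log n)$ |
| Transient faults | $n/(2\nu\log n)$ | $\Theta(n\log n)$ |

## 4 Examples

The following values are asymptotic consequences of the theorems, not simulation results.

For permanent open weight fault alone, (1) and (2) give the capacity

$$
\frac{(1-\epsilon)\,n}{2\epsilon\log(n/H)} .
$$

For Gaussian multiplicative weight noise alone, they give $n/(2\sigma^2\log(n/H))$.

Taking $H=n^a$ with $0<a<1$ multiplies the best capacity without hidden neurons by $1/(1-a)$. In particular, $\sqrt n$ hidden neurons double it. Taking $H=n/\log n$ replaces $\log n$ by $\log\log n$.

Equivalently, at a fixed load $\alpha=m/n$, the smallest sufficient fraction $H/n$ is

$$
\exp\Big(-\frac{1+o(1)}{2\nu\alpha}\Big),
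$$

where $n\to\infty$ first and then $\alpha\to0$.

## 5 Conclusion

For sub-Gaussian permanent weight faults and a held stimulus, a BAM with $1\le H=o(n)$ hidden neurons has optimal capacity $(1+o(1))n/(2\nu\log(n/H))$. An arbitrarily small fixed fraction of hidden neurons gives exact recall at linear load, although these neurons are as faulty as the rest. They use feedback to find a state suited to the particular faults of the network. Under transient faults, or without feedback, the logarithmic loss remains for $H=o(n)$.

The construction uses exhaustive search inside each block, so its polynomial recall time has a large exponent. Its hidden connections are also asymmetric. It remains open whether the same capacity can be reached in polylogarithmic time, with symmetric weights, or after the stimulus has been removed.
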